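# Finite interpolation converses to an error bound of regularized gap functions for weak vector variational inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract**

M. Li obtained a global error bound for weak vector variational inequalities whose scalarized Jacobians are at least $\mu$ along the residual direction. We show that finitely many local observations say essentially nothing more about the location of a unique solution. Let $K\subset\mathbb R^n$, $n\ge2$, be closed and convex with nonempty interior, and let the regularization be quadratic with parameter $\gamma>\mu>0$. Prescribe the mapping near finitely many interior points at which the directional condition is strict. Then every other interior point that strictly satisfies the error bounds with modulus $\sqrt{2\gamma}/\mu$ is the only solution of a coercive problem that has these data and satisfies the condition globally. For scalar problems the data may lie on the boundary. For $K=\mathbb R^n$, an analogous result holds when $\mu$ depends continuously on the scalarization weight. No Lipschitz constant is prescribed.

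**MSC:** 49K40; 90C31; 90C33

**Keywords:** error bound; regularized gap function; weak vector variational inequality; interpolation

## 1 Introduction

Let $n\ge2$, let $K\subset\mathbb R^n$ be a closed convex set, and let $C\subset\mathbb R^m$ be a pointed closed convex cone, both with nonempty interior. Given a $C^1$ mapping $F:\mathbb R^n\to\mathbb R^{m\times n}$ with rows $F_i$, Giannessi's weak vector variational inequality (WVVI) [1] asks for $x\in K$ with
$$F(x)(y-x)\notin-\operatorname{int}C,\quad\forall y\in K.$$
Fix $e\in\operatorname{int}C$, and put $B=\{\xi\in C^*:\langle\xi,e\rangle=1\}$ and $F_\xi=\sum_i\xi_iF_i$, where $C^*$ is the dual cone. For $\gamma>0$ define
$$V(x,p)=\max_{y\in K}\Big\{\langle p,x-y\rangle-\frac\gamma2\|x-y\|^2\Big\},$$
and write the maximizer as $x+w(x,p)$. The regularized gap function is $\phi_\gamma(x)=\min_{\xi\in B}V(x,F_\xi(x))$. By separation, its zeros in $K$ form the solution set $S$.

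The scalar regularized gap function goes back to Fukushima [2]. Under strong monotonicity, error bounds were proved in [3, 4] and, for (WVVI), by Charitha and Dutta [5]. Li and Ng [6] treated D-gap functions of nonmonotone problems. M. Li [7] assumed that each $F_\xi$ is coercive and that, for some $\mu>0$,
$$\langle w,\nabla F_\xi(x)w\rangle\ge\mu\|w\|^2,\qquad w=w(x,F_\xi(x)),\tag{1}$$
for all $x\in K\setminus S$ and $\xi\in B$. For $\mu\le\gamma/2$, the conclusion of [7, Theorem 3.1] reads
$$d(x,S)\le\frac{\sqrt{2\gamma\phi_\gamma(x)}}{\mu},\quad\forall x\in K.\tag{2}$$
Li, Meng and Yang [8] later used a condition of the same type for nonsmooth problems. Further error bounds without monotonicity appear in [9, 10].

Estimate (2) keeps only one number from $F(x)$. One might hope to improve it by using the whole matrix $F(x)$, its derivatives, or evaluations at other points. For monotone scalar problems this works, since each evaluation at a nonsolution confines the solutions to a half-space. Under (1), the question is one of interpolation, in the sense used for convex functions in [11] and for monotone operators in [12]. The closest result that we know is that of Guille-Escuret et al. [13], whose function class is itself defined by comparing each point with the solution set. Condition (1) is a differential inequality, and we know of no interpolation theorem for it.

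We prove that, for $\mu<\gamma$ and interior points, (2) is the exact interpolation condition for problems with a unique solution, apart from equality cases. Section 2 treats scalar problems, for which boundary data are also allowed. Section 3 treats (WVVI), and then weight-dependent moduli when $K=\mathbb R^n$.

## 2 A converse to the error bound of (VI)

For a $C^1$ mapping $f:\mathbb R^n\to\mathbb R^n$, problem (VI) asks for $x\in K$ such that $-f(x)$ lies in the normal cone $N_K(x)$. Put $f_\gamma(x)=V(x,f(x))$. The mapping $f$ is *coercive* if $\langle f(x),x-y\rangle/\|x\|\to\infty$ as $\|x\|\to\infty$ in $K$, for each $y\in K$.

We call $f$ *strict at* $x\in K$ if (1) holds there for $f$ with strict inequality. This forces $w\ne0$. We call $F$ strict at $x$ if every $F_\xi$ is.

**Definition 2.1** Let $F$ be given near $x_1,\dots,x_k$. An *extension with solution $z$* is a $C^1$ mapping $H$ on $\mathbb R^n$ such that

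(a) $H=F$ near each $x_j$;

(b) $H(z)=0$, and $H$ is strict at every point of $K\setminus\{z\}$;

(c) every $H_\xi$ is coercive.

Such an $H$ satisfies the hypotheses of [7, Theorem 3.1], and $z$ is the only solution of each of its scalarizations.

The generalized gap functions of [7] replace $\frac12\|x-y\|^2$ in $V$ by a *general regularizer*. By this we mean a $C^1$ function $\varphi(x,y)\ge0$ that vanishes exactly when $x=y$ and is uniformly strongly convex in $y$. The regularizer is quadratic unless we say otherwise.

For $s,\rho>0$ set
$$\Gamma(s,\rho)=\frac st+\Big(\mu-\frac\gamma2\Big)t,\qquad t=\min\{\rho,\sqrt{2s/\gamma}\}.$$
If $\mu\le\gamma$, then $\Gamma(s,\cdot)$ is nonincreasing and its least value is $\mu\sqrt{2s/\gamma}$.

**Proposition 2.1** *The following hold for a general regularizer.*

(i) *$w$ is continuous, $V$ is $C^1$ and convex in $p$, and $\nabla_pV=-w$. For $x\in K$ we have $V\ge0$, and $V=0\iff w=0\iff -p\in N_K(x)$.*

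(ii) *With $w=w(x,f(x))$, we have $\langle w,\nabla f(x)w\rangle=\langle\nabla_xV(x,f(x))-\nabla f_\gamma(x),w\rangle$.*

(iii) *If $V(x,p)>0$ and $s>0$, there is a unique $\tau=\tau(x,p,s)>0$ with $V(x,\tau p)=s$. The function $\tau$ is $C^1$ and lies between $1$ and $s/V(x,p)$.*

*For the quadratic regularizer and $x\in K$, the following also hold.*

(iv) *$-\langle p,w\rangle=V+\frac\gamma2\|w\|^2$. Moreover $V\ge\frac\gamma2\|w\|^2$, with equality if $x+w\in\operatorname{int}K$. If $x\in\operatorname{int}K$, then $V(x,p)\to\infty$ as $\|p\|\to\infty$.*

(v) *If $f_\gamma(x)>0$, then (1) for $f$ at $x$ is equivalent to*
$$-\langle\nabla f_\gamma(x),w\rangle/\|w\|\ge\Gamma(f_\gamma(x),\|w\|),$$
*and the same holds with strict inequalities.*

*Proof* The derivative formula in (i) is Danskin's theorem. The rest of (i) follows from strong convexity and the optimality condition at $y=x$. Part (ii) is the chain rule.

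For (iii), the function $t\mapsto V(x,tp)$ is convex and nonpositive at $0$. Hence $V(x,tp)/t$ is nondecreasing, which gives existence, uniqueness and the bounds. The derivative at $t=\tau$ is at least $s/\tau$, so the implicit function theorem applies.

The identity in (iv) is the definition of $V$. Optimality gives $\langle p+\gamma w,w\rangle\le0$, and $p+\gamma w=0$ if $x+w\in\operatorname{int}K$. Testing with $y$ in a ball about $x$ gives the last assertion. Finally, (v) follows from (ii), (iv) and $\nabla_xV=p+\gamma w$. □

The descent argument of [7, 14] extends (2) to all $\mu\le\gamma$.

**Proposition 2.2** *Let $0<\mu\le\gamma$. If (1) holds on $K\setminus S$ for one $\xi\in B$, then $S\neq\emptyset$ and*
$$\mu\,d(x,S)\le\sqrt{2\gamma V(x,F_\xi(x))},\quad\forall x\in K.$$
*In particular, (1) for all $\xi$ implies (2).*

*Proof* Put $f=F_\xi$ and take $0<\lambda<\mu/\sqrt{2\gamma}$. Let $\bar x$ minimize $\sqrt{f_\gamma}+\lambda\|\cdot-x\|$ over $K$. Suppose that $\bar x\notin S$. Then $f_\gamma(\bar x)>0$, and by (v) the derivative of $\sqrt{f_\gamma}$ in the feasible direction $w/\|w\|$ is at most $-\mu/\sqrt{2\gamma}$. This contradicts minimality. Thus $\bar x\in S$ and $\lambda\|\bar x-x\|\le\sqrt{f_\gamma(x)}$. Let $\lambda\uparrow\mu/\sqrt{2\gamma}$. □

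We shall use logarithmic cutoffs, a standard tool for open differential inequalities (see [15]). For a point $a$ and $\varepsilon>0$, let $\eta_\varepsilon:\mathbb R^n\to[0,1]$ be smooth, equal to $1$ near $a$, supported in the open ball $\mathbb B(a,\varepsilon)$, and such that
$$\|x-a\|\,\|\nabla\eta_\varepsilon(x)\|\le\varepsilon.$$
A suitable fixed function of $\varepsilon\log(\|x-a\|/\varepsilon)$ has these properties.

**Theorem 2.1** *Take a general regularizer and any $\mu,\gamma>0$. Suppose that $f$ and $g$ are strict at $a\in K$ and that $f_\gamma(a)=g_\gamma(a)$. For all small $\varepsilon>0$ there is a $C^1$ mapping $h$ that equals $f$ near $a$, equals $g$ outside $\mathbb B(a,\varepsilon)$, and is strict on $K\cap\mathbb B(a,\varepsilon)$.*

*Proof* Put $s_0=f_\gamma(a)>0$. The set $\{p:V(a,p)>0\}$ is the complement of the pointed cone $-N_K(a)$, so it is open and connected. By (iii), there is a $C^1$ path $p_s$, $0\le s\le1$, from $g(a)$ to $f(a)$ with $V(a,p_s)=s_0$. Write $w_s=w(a,p_s)\ne0$. The inequality
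$$\langle\nabla_xV(a,p_s)-\ell,w_s\rangle>\mu\|w_s\|^2\tag{3}$$
defines an open half-space of vectors $\ell$ that varies continuously with $s$. By (ii) and a partition of unity, it has a smooth solution $\ell_s$ with $\ell_0=\nabla g_\gamma(a)$ and $\ell_1=\nabla f_\gamma(a)$.

Let $R_f,R_g$ be the first-order Taylor remainders of $f_\gamma,g_\gamma$ at $a$. With $s=\eta_\varepsilon(x)$, define
$$U(x)=s_0+\langle\ell_s,x-a\rangle+sR_f(x)+(1-s)R_g(x),$$
$$p(x)=p_s+s(f(x)-f(a))+(1-s)(g(x)-g(a)).$$
As $\varepsilon\to0$, the differences $U-s_0$, $\nabla U-\ell_s$ and $p-p_s$ tend to zero uniformly on $\mathbb B(a,\varepsilon)$. On this ball put $h=\tau(x,p,U)p$. Then $h_\gamma=U$ and $h-p_s\to0$, so (3) and (ii) show that $h$ is strict. Also $h=f$ where $s=1$, and $h=g$ where $s=0$. □

For small $\varepsilon$, the mappings $h$ and $g$ have the same solutions. Thus, among mappings that are strict off their solution sets, the best error estimate based on local information at $a$ depends only on $a$ and $f_\gamma(a)$.

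To find this estimate in the quadratic case, we first design a gap function and then recover a mapping from it. In the next two lemmas, $0\in\operatorname{int}K$ and $0<\mu<\gamma$.

Let $U\in C^1(\mathbb R^n)$ be positive off $0$, and let $v$ be a continuous nonvanishing vector field on $K\setminus\{0\}$. We call $(U,v)$ *admissible* if, on $K\setminus\{0\}$,
$$x+v(x)\in\operatorname{int}K,\qquad-\langle\nabla U,v\rangle/\|v\|>\Gamma(U,\|v\|).\tag{4}$$
A mapping $h_0$ *fits* at $x$ if $V(x,h_0(x))=U(x)$ and $w(x,h_0(x))$ is a positive multiple of $v(x)$.

**Lemma 2.1** *Let $(U,v)$ be admissible. Let $E\ni0$ be closed with bounded complement, and let $h_0$ be $C^1$ on an open set $D\supset E$ and fit on $(K\cap D)\setminus\{0\}$. Then there is a $C^1$ mapping $h$ on $\mathbb R^n$ that equals $h_0$ near $E$, and that is strict and satisfies $h_\gamma=U$ on $K\setminus\{0\}$.*

*Proof* We begin with an observation. Suppose that $V(x,p)=U(x)$ and that (4) holds at $x$ with $v$ replaced by $\|v\|w/\|w\|$, where $w=w(x,p)$. Then
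$$-\langle\nabla U,w\rangle/\|w\|>\Gamma(U,\|w\|).\tag{5}$$
Indeed, either $\|w\|\ge\|v\|$, or $x+w\in\operatorname{int}K$ and hence $\|w\|=\sqrt{2U/\gamma}$. In both cases $\Gamma(U,\|w\|)\le\Gamma(U,\|v\|)$.

After shrinking $D$, we may assume that $h_0$ is $C^1$ on $\mathbb R^n$. Choose an open set $\Omega$ containing the compact set $Z=\mathbb R^n\setminus D$, with compact closure disjoint from $E$. Put $K_0=K\cap\overline\Omega$. For $x\in K_0$ and $N>0$, let $p_N(x)$ be the projection of $h_0(x)-Nv(x)$ onto the convex set
$$\{p:V(x,p)\le U(x)\}.$$
The point $p=0$ satisfies this constraint strictly, so $p_N$ is continuous. The projection inequality and the choice $y=x+v$ in $V$ give
$$\|p_N\|^2\le\langle p_N,h_0-Nv\rangle\le\|p_N\|\|h_0\|+N\Big(U+\frac\gamma2\|v\|^2\Big).$$
Thus $\|p_N\|=O(\sqrt N)$ uniformly on $K_0$, and $h_0-Nv-p_N\neq0$ for large $N$. Hence $V(x,p_N)=U$, and $h_0-Nv-p_N$ is a positive multiple of $\nabla_pV=-w(x,p_N)$. The direction of $w(x,p_N)$ therefore converges uniformly to that of $v$. Fix $N$ so large that (5) holds on $K_0$ for $p=p_N$.

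Where $h_0$ fits, $-v$ is an outer normal to the convex set at $h_0$, so $p_N=h_0$. In particular $p_N=h_0$ on $K_0\setminus Z$. Take a smooth cutoff $\pi$ supported in $\Omega$ and equal to $1$ on $Z$, and a polynomial mapping $q$ uniformly close to $p_N-h_0$ on $K_0$. Put $p=h_0+\pi q$ and $\tau=\tau(x,p(x),U(x))$.

By (iii), $\tau$ is $C^1$ near $K_0$, is close to $1$ on $K_0$, and equals $1$ on $K_0\setminus\operatorname{supp}\pi$. Let $\tilde\pi$ be a smooth cutoff equal to $1$ on $K\cap\operatorname{supp}\pi$, supported in $\Omega$ and in the domain of $\tau$. Set
$$h=(1+\tilde\pi(\tau-1))p.$$
Then $h=h_0$ outside $\Omega$, and $h_\gamma=U$ on $K\setminus\{0\}$. The gradients agree there too, since $K$ is the closure of its interior. If the approximation is close enough, (5) holds for $h$ on $K_0$. On the rest of $K\setminus\{0\}$ it holds because $h_0$ fits. Now apply (v). □

**Lemma 2.2** *Let $\mu<\nu<\gamma$ and $\bar c>0$, put $U_0(x)=\nu^2\|x\|^2/(2\gamma)$, and let $x_1,\dots,x_k$ be distinct nonzero points. There are a smooth field $v_0$ and smooth functions $\sigma_j:\mathbb R^n\to[0,1]$ with the following properties.*

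(a) *$v_0(x)=-x$ near $0$ and outside a bounded set, and $\langle v_0(x),x\rangle=-\|x\|^2$ and $x+v_0(x)\in\operatorname{int}K$ everywhere.*

(b) *The supports of the $\sigma_j$ are disjoint and miss $0$. Also $\sigma_j=1$ near $x_j$, $\langle\nabla\sigma_j,v_0\rangle\le0$, and $\langle v_0,x_j\rangle<0$ on $\operatorname{supp}\sigma_j$.*

(c) *If $c$ is $C^1$, then $U=U_0+c\|x\|$ and $v=v_0$ satisfy (4) at each $x\ne0$ where $0\le c\le\bar c$ and $\langle\nabla c,v_0\rangle\le0$.*

*Proof* Write $r=\|x\|$. Since $n\geq2$, there is a skew-symmetric matrix $\Sigma$ with $\Sigma x_j\ne0$ for all $j$. Take a smooth function $\Theta$ whose derivative has compact support in $(0,\infty)$ and is positive on an interval containing all $\|x_j\|$. Put
$$v_0(x)=-x+\varepsilon r\Theta'(r)\Sigma x,\qquad u_\varepsilon(x)=\exp(\varepsilon\Theta(r)\Sigma)\,x/r.$$
Then $u_\varepsilon$ is constant along $v_0$. For small $\varepsilon>0$, (a) holds and the points $u_\varepsilon(x_j)$ are distinct.

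Let $\sigma_j$ be the product of two factors. The first is a bump function of $u_\varepsilon(x)$ with small support, equal to $1$ near $u_\varepsilon(x_j)$. The second is a nondecreasing function of $r$, equal to $0$ near $0$ and to $1$ for $r\ge\frac12\min_j\|x_j\|$. This gives (b).

In (c), the slope in (4) is at least $(\nu^2r/\gamma+c)\,r/\|v_0\|$. We have
$$\Big(\frac{\nu^2r}\gamma+c\Big)^2\ge\nu^2\,\frac{2U}\gamma,\qquad \frac{\nu^2r}\gamma+c-\frac Ur=\frac{\nu^2r}{2\gamma}\ge\Big(\nu-\frac\gamma2\Big)r.$$
These cover the two possible values of $t$ in $\Gamma$, and show that $\nu^2r/\gamma+c>\Gamma(U,r)$. This proves (4) where $v_0=-x$. For small $\varepsilon$, the inequality persists on the compact range $r\in\operatorname{supp}\Theta'$, $0\le c\le\bar c$. □

Suppose that $0\le c\le\bar c$ everywhere and that $c$ vanishes near $0$. Then
$$h_0(x)=\sqrt{2\gamma U(x)}\,x/\|x\|\tag{6}$$
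equals $\nu x$ near $0$ and $\nu x+O(1)$ at infinity, so it is coercive. Since $\nu<\gamma$, the point $x-h_0(x)/\gamma$ lies on the segment $[0,x]$ for small and for large $\|x\|$. Hence $h_0$ fits $(U,v_0)$ at all such nonzero points of $K$.

**Theorem 2.2** *Let $0<\mu<\gamma$, and let $x_1,\dots,x_k\in K$ and $z\in\operatorname{int}K$ be distinct. Suppose that $f$ is $C^1$ near each $x_j$, is strict at each $x_j$, and satisfies*
$$\mu\|x_j-z\|<\sqrt{2\gamma f_\gamma(x_j)},\quad j=1,\dots,k.$$
*Then $f$ has an extension with solution $z$.*

*Proof* Translate $z$ to $0$ and choose $\nu\in(\mu,\gamma)$ with $U_0(x_j)<f_\gamma(x_j)$ for all $j$. Put $c_j=(f_\gamma(x_j)-U_0(x_j))/\|x_j\|$, and use Lemma 2.2 with $\bar c=\max_jc_j$ and $c=\sum_jc_j\sigma_j$. Lemma 2.1, applied with (6), gives a coercive mapping $g$ that vanishes at $0$, is strict elsewhere on $K$, and has $g_\gamma(x_j)=f_\gamma(x_j)$. Apply Theorem 2.1 at each $x_j$. □

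The first example below compares (1) with monotonicity. The second explains the restriction on $\mu$.

**Example 2.1** Let $K$ be the unit disc, $\gamma=1$, $\mu=\frac12$ and $a=(1,0)$. Near $a$, put $f(x)=(-N,\sqrt{2N+3})+x-a$ with $N>0$. Then
$$f_\gamma(a)=1,\qquad\|w(a,f(a))\|^2=\frac2{N+2}.$$
For a monotone mapping with this value at $a$, every solution $z$ satisfies $\langle f(a),z-a\rangle\le0$, and hence $\|z-a\|\le2\sqrt{2N+3}/N$. Under (1), Theorem 2.2 allows *any* interior point of the disc to be the unique solution, however large $N$ is.

**Example 2.2** Let $K=\mathbb R^n_+$ and $f(x)=\mu x$ with $\mu>\gamma$. Then $S=\{0\}$ and $f_\gamma(x)=(\mu-\gamma/2)\|x\|^2$ on $K$. Thus (1) holds but (2) fails.

## 3 A converse to the error bound of (WVVI)

The scalarizations cannot be constructed separately, because $H_\xi$ must be affine in $\xi$. Conversely, any family that is affine in $\xi\in B$ comes from a matrix mapping, since $\langle\xi,e\rangle=1$. We need two local lemmas.

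**Lemma 3.1** *Suppose that $F$ and $H$ are strict at $a\in K$ and that $F(a)=H(a)$. Then $H+\eta_\varepsilon(F-H)$ is strict on $K\cap\mathbb B(a,\varepsilon)$ for small $\varepsilon$. This remains true if $\mu$ depends continuously on $\xi$.*

*Proof* On this ball the new mapping has values $F(a)+o(1)$ and scalarized Jacobians $(1-\eta_\varepsilon)\nabla H_\xi(a)+\eta_\varepsilon\nabla F_\xi(a)+o(1)$. Inequality (1) is linear in the Jacobian, and $B$ is compact. □

**Lemma 3.2** *Let $a\in\operatorname{int}K$, $p^*\in\mathbb R^n$ and $\theta>0$. Let $b$ be a unit vector, and let $(q_\xi)$ be a bounded family with $\langle q_\xi,b\rangle\ge0$. There are a matrix $J=bb^T+\kappa(I-bb^T)$ with $\kappa\ge1$, and a smooth function $\chi:\mathbb R^n\to[0,1]$ with $\chi(0)=1$ and compact support in $\{\zeta:\langle\zeta,b\rangle>-\theta\}$, such that*
$$G_\xi(\zeta)=p^*+J\zeta+\chi(\zeta)q_\xi$$
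*satisfies $\langle w,\nabla G_\xi(\zeta)w\rangle\ge\frac14\|w\|^2$ for all $\xi,\zeta$, where $w=w(a,G_\xi(\zeta))$.*

*Proof* A prime on a vector denotes its component orthogonal to $b$. Write $\zeta=tb+\zeta'$ and $w=\omega b+w'$, and let $M>0$ bound all $\|q_\xi\|$.

Choose a smooth cutoff $\chi_1$ with compact support in $(-\theta,\infty)$, with $\chi_1(0)=1$ and $\dot\chi_1\ge-1/(2M)$. Put $L=\max|\dot\chi_1|$ and $\kappa=1+2L^2M^2$. Choose a cutoff $\chi_2$ on $b^\perp$ that equals $1$ on the unit ball, vanishes outside the ball of radius $2$, and has $\|\nabla\chi_2\|\le2$. Set $\chi(\zeta)=\chi_1(t)\chi_2(\kappa\zeta'/R)$, with $R$ to be chosen. Then
$$\langle w,\nabla G_\xi w\rangle=\omega^2+\kappa\|w'\|^2+\dot\chi_1\chi_2\,\omega\langle q_\xi,w\rangle+\frac\kappa R\chi_1\langle\nabla\chi_2,w'\rangle\langle q_\xi,w\rangle.$$
Since $0\le\langle q_\xi,b\rangle\le M$, the third term is at least $-\frac12\omega^2-LM|\omega|\|w'\|$.

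Where the fourth term is nonzero, $p=G_\xi(\zeta)$ satisfies $|\langle p,b\rangle|\le M_1$ with $M_1$ independent of $R$, and $R/2\le\|p'\|\le3R$ for large $R$. By Proposition 2.1(iv),
$$\sqrt{2\gamma V(a,p)}\,\|w\|\le-\langle p,w\rangle\le M_1\|w\|+3R\|w'\|.$$
Take $R$ so large that $\sqrt{2\gamma V(a,p)}\ge M_1+12M$ whenever $\|p\|\ge R/2$. Then $R\|w'\|\ge4M\|w\|$, so the fourth term is at least $-\frac\kappa2\|w'\|^2$. The whole expression is therefore at least
$$\tfrac12\omega^2-LM|\omega|\|w'\|+\tfrac\kappa2\|w'\|^2\ge\tfrac14\|w\|^2.\qquad\square$$

**Theorem 3.1** *Let $0<\mu<\gamma$, and let $z,x_1,\dots,x_k$ be distinct points of $\operatorname{int}K$. Suppose that $F$ is $C^1$ near each $x_j$ and strict at each $x_j$. If*
$$\mu\|x_j-z\|<\sqrt{2\gamma\phi_\gamma(x_j)},\quad j=1,\dots,k,\tag{7}$$
*then $F$ has an extension with solution $z$. Conversely, if such an extension exists, then (7) holds with $\le$.*

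*Proof* The last assertion is Proposition 2.2. For the first, translate $z$ to $0$ and choose $\nu\in(\mu,\gamma)$ with $U_0(x_j)<\phi_\gamma(x_j)$ for all $j$. We construct one scalar mapping $h$, and let $H_\xi$ differ from it only near the data points. When working at $a=x_j$, we omit the index $j$.

*Step 1: the local model.* Let $p^*$ minimize $V(a,\cdot)$ over the convex set $\{F_\xi(a):\xi\in B\}$. Put
$$q_\xi=F_\xi(a)-p^*,\qquad b=-w(a,p^*)/\|w(a,p^*)\|.$$
Optimality gives $\langle q_\xi,b\rangle\ge0$, and Proposition 2.1(iv) gives $\langle p^*,b\rangle>0$. By convexity, $V(a,p)\ge\phi_\gamma(a)+\|w(a,p^*)\|\langle p-p^*,b\rangle$. Hence there are $\theta,\delta>0$ such that
$$\langle p,b\rangle>0\ \text{ and }\ V(a,p)\ge U_0(a)+2\delta\quad\text{whenever }\langle p-p^*,b\rangle\ge-3\theta.\tag{8}$$
Take $J$, $\chi$ and $G_\xi$ from Lemma 3.2, and put $W_0(\zeta)=V(a,p^*+J\zeta)$.

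*Step 2: extending $W_0$ without critical points.* Write $t=\langle\zeta,b\rangle$. Choose a bounded smooth function $\psi>U_0(a)$ on $\mathbb R$, with positive derivative, such that
$$\psi(-2\theta)\le U_0(a)+\delta,\qquad\psi(-\theta)>\delta+\max_{\operatorname{supp}\chi}W_0.$$
Let $\varrho$ be smooth and convex with $\varrho(s)=|s|$ for $|s|\ge\delta$. On $\{t\ge-3\theta\}$ define the smoothed minimum
$$W_1=\tfrac12\big(W_0+\psi(t)-\varrho(W_0-\psi(t))\big).$$
By (8), $W_1=\psi(t)$ for $-3\theta\le t\le-2\theta$, so we extend it by $\psi(t)$ to $\mathbb R^n$. The function $W_1$ is bounded and $C^1$, exceeds $U_0(a)$, and equals $W_0$ on a bounded open set $D\supset\operatorname{supp}\chi$. It equals $\psi(t)$ outside a bounded set, because $W_0\to\infty$.

On $\{t\ge-3\theta\}$, the gradient of $W_1$ is a convex combination of $-Jw(a,p)$ and $\dot\psi(t)b$, where $p=p^*+J\zeta$. If it vanished, $w(a,p)$ would be a nonnegative multiple of $b$. Then (8) would give $\langle p,w(a,p)\rangle\ge0$, contradicting Proposition 2.1(iv). So $W_1$ has no critical points.

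Put $W(\zeta)=W_1(T(\|\zeta\|)\zeta)$, where $T$ is a smooth path in $SO(n)$. We take $T=I$ on a ball about $0$ containing $D$. For $\|\zeta\|\ge r_1$, with $r_1$ large, we take $T$ to be a fixed rotation sending $a/\|a\|$ to $b$. The inner mapping is a diffeomorphism. Thus $W$ has no critical points, $W=W_0$ on $D$, and
$$W(\zeta)=\psi(\langle\zeta,a\rangle/\|a\|)\quad\text{for }\|\zeta\|\ge r_1.\tag{9}$$

*Step 3: an admissible pair.* Let $W^j$ be the function just obtained at $x_j$, and put $c_j=(W^j-U_0(x_j))/\|x_j\|>0$. Apply Lemma 2.2 with $\bar c=\max_j\sup c_j$. For large $N$ define
$$c(x)=\sum_j\sigma_j(x)c_j(N(x-x_j)),\qquad\tilde U=U_0+c\|x\|.$$
By (9) and Lemma 2.2(b), $\langle\nabla c,v_0\rangle\le0$ outside the balls $N\|x-x_j\|\le r_1$. So $(\tilde U,v_0)$ satisfies (4) there.

Near $a=x_j$, write $\zeta=N(x-a)$. Choose a smooth partition of unity $\pi_1,\pi_2,\pi_3$ in $\zeta$ as follows. The function $\pi_1$ has compact support in $D$ and equals $1$ near $\operatorname{supp}\chi$. The function $\pi_3$ is supported in $\{\|\zeta\|>r_1\}$ and equals $1$ for $\|\zeta\|\ge r_1+1$. On $\|\zeta\|\le r_1+1$ put
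$$U=\pi_1V(x,p^*+J\zeta)+(1-\pi_1)\tilde U,$$
$$v=\tfrac12\pi_1w(x,p^*+J\zeta)-\lambda\pi_2\nabla W(\zeta)+\pi_3v_0(x).$$
Outside these balls put $(U,v)=(\tilde U,v_0)$. For small fixed $\lambda>0$ and large $N$, the point $x+v$ is a convex combination of interior points of $K$.

Let $N\to\infty$ on the fixed ball $\|\zeta\|\le r_1+1$. As a function of $\zeta$, $U$ converges to $W$ in $C^1$. The field $v$ converges uniformly to a continuous field whose inner product with $\nabla W$ is negative. For the first term this follows from $\nabla W=-Jw$ on $D$, for the second from $\nabla W\ne0$, and for the third from (9).

Consequently, the slope in (4) is bounded below by a positive multiple of $N$, while $\Gamma(U,\|v\|)$ stays bounded. Thus $(U,v)$ is admissible for large $N$.

*Step 4: restoring the weights.* Define $h_0$ by (6) for small and for large $\|x\|$, and by $p^*+J\zeta$ near each set $a+N^{-1}\operatorname{supp}\chi$. It fits in these regions, so Lemma 2.1 gives a mapping $h$. Put
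$$H_\xi(x)=h(x)+\chi(N(x-a))q_\xi$$
near each $a=x_j$, and $H_\xi=h$ elsewhere. This family is affine in $\xi$, is coercive, vanishes at $0$, and satisfies $H(x_j)=F(x_j)$.

On $a+N^{-1}\operatorname{supp}\chi$ we have $H_\xi=G_\xi(\zeta)$ and $\nabla H_\xi=N\nabla G_\xi(\zeta)$. There $w(x,G_\xi(\zeta))$ converges uniformly to $w(a,G_\xi(\zeta))$, which is nonzero by (8). By Lemma 3.2 and compactness, $H$ is strict on these sets for large $N$. At the other points of $K\setminus\{0\}$ it is strict because $h$ is. Finally, apply Lemma 3.1 at each $x_j$. □

**Corollary 3.1** *Let $0<\mu<\gamma$, and let $\mathcal L$ be the class of $C^1$ mappings that satisfy (1) and have coercive scalarizations. Write $S_H$ for the solution set of $H$.*

(i) *If $F$ is strict at $a\in\operatorname{int}K$, then*
$$\sup\{d(a,S_H):H\in\mathcal L,\ H=F\text{ near }a\}=\min\Big\{\frac{\sqrt{2\gamma\phi_\gamma(a)}}\mu,\ \sup_{y\in K}\|y-a\|\Big\}.$$

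(ii) *Fix $z\in\operatorname{int}K$. In the topology of pointwise convergence on $\operatorname{int}K\setminus\{z\}$, the closure of $\{H\in\mathcal L:S_H=\{z\}\}$ consists exactly of the mappings, continuous or not, whose gap functions satisfy $\mu\|x-z\|\le\sqrt{2\gamma\phi_\gamma(x)}$ on that set.*

*Proof* Part (i) follows from Proposition 2.2 and Theorem 3.1 with $k=1$. In (ii), the inequality passes to pointwise limits. Conversely, let $G$ satisfy it and choose finitely many points $x_j$. Near $x_j$ put $F_\xi(x)=(1+\varepsilon)G_\xi(x_j)+\gamma(x-x_j)$. These data are strict, and they satisfy (7) because $V(x,(1+\varepsilon)p)\ge(1+\varepsilon)V(x,p)$. Apply Theorem 3.1 with arbitrarily small $\varepsilon>0$. □

Now let $K=\mathbb R^n$, and allow a separate modulus $\mu_\xi$ in (1). The condition no longer depends on $\gamma$, so Proposition 2.2 gives
$$d(x,S)\le\inf_{\xi\in B}\|F_\xi(x)\|/\mu_\xi.\tag{10}$$
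This refines [7, Theorem 3.1], whose modulus depends only on the least $\mu_\xi$. It too has a converse.

**Theorem 3.2** *Let $K=\mathbb R^n$, let $\xi\mapsto\mu_\xi>0$ be continuous, and define strictness using $\mu_\xi$. Let $z,x_1,\dots,x_k$ be distinct. Suppose that $F$ is $C^1$ near each $x_j$, is strict at each $x_j$, and satisfies*
$$\mu_\xi\|x_j-z\|<\|F_\xi(x_j)\|\quad\text{for all }j\text{ and }\xi\in B.$$
*Then $F$ has an extension with solution $z$.*

*Proof* Let $z=0$, $r=\|x\|$ and $u=x/r$. Strictness means that $H_\xi\ne0$ and that the rate $\langle\nabla\log\|H_\xi\|,H_\xi\rangle$ exceeds $\mu_\xi$. Consider mappings $A(u)x-rY(u)$, where $A$ is a function and $Y$ is a tangent field on the unit sphere. Their rate is
$$A-\tfrac12D_Y\log Q,\qquad Q=A^2+\|Y\|^2,\tag{11}$$
where $D_Y$ denotes differentiation along $Y$.

*Step 1: a path of pairs $(A,Y)$.* Fix $a=x_j$ and put $b=a/\|a\|$. The compact convex set $\{F_\xi(a)\}$ misses $0$, so there is $T\in SO(n)$ with $\langle TF_\xi(a),b\rangle>0$ for all $\xi$. Define $p=p_\xi$ by
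$$TF_\xi(a)/\|a\|=\langle p,b\rangle b-\sqrt{1+\alpha_0}\,(p-\langle p,b\rangle b),$$
where $\alpha_0>0$ is so small that $\|p_\xi\|>\mu_\xi$ for all $\xi$. Put $t=\langle u,b\rangle$, $y=\langle p,u\rangle$ and $X=p-yu$. Then $\|X\|^2=\|p\|^2-y^2$ and
$$D_Xy=\|X\|^2,\qquad D_Xt=\langle p,b\rangle-yt,\qquad D_X\frac{\|X\|^2}{t^2}=-\frac{2\langle p,b\rangle\|X\|^2}{t^3}.$$

Fix $M>\max_\xi\mu_\xi$ and a small $\delta>0$. Take smooth functions $\pi_1(t)$ and $\pi_2(t)$ that rise from $0$ to $1$ on $[\delta,2\delta]$ and on $[3\delta,4\delta]$, respectively, with derivatives $O(1/\delta)$. Take a smooth nonincreasing function $\beta(t)$ that equals $M$ for $t\ge3\delta$ and a constant $M_1$ for $t\le0$. Define
$$A=\theta\pi_2y+(1-\theta\pi_2)\beta,\qquad Y=\lambda\pi_1\sqrt{1+\alpha/t^2}\,X.$$
Both are affine in $\xi$. Move $(\alpha,\theta,\lambda)$ along the segments
$$(\alpha_0,1,1)\to(\alpha_1,1,1)\to(\alpha_1,0,1)\to(\alpha_1,0,0).$$
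Then, with $Y=0$, move $A$ linearly to $M_1$. We claim that the choices can be made so that, along the whole path,
$$D_YQ\le0,\qquad\text{and }A>\mu_\xi\text{ wherever }D_YQ=0.\tag{12}$$

On the first two segments and for $t\ge2\delta$,
$$D_XQ=D_X(A^2+\|X\|^2)-2\alpha\langle p,b\rangle\|X\|^2/t^3.$$
For $0\le t\le4\delta$ and small $\delta$, we have $\|X\|\ge D_Xt\ge\langle p,b\rangle/2$. On $2\delta\le t\le4\delta$ the first term is therefore bounded above by $O(1/\delta)$, independently of $\beta$. So $D_XQ<0$ there for small $\delta$ and all $\alpha\ge\alpha_0$.

For $t\ge4\delta$ the first term is $2(\theta A-y)\|X\|^2$. It vanishes on the first segment, and it is dominated on the second if $\alpha_1$ is large. Thus $D_XQ<0$ unless $X=0$. In that case $y=\|p\|$, so $A>\mu_\xi$.

On the third segment $A=\beta\ge M$. For $t\ge2\delta$ and large $\alpha_1$, both $\beta^2$ and $\|Y\|^2$ are nonincreasing along $X$.

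On all three segments, $A=\beta$ for $t\le2\delta$ and $Y=0$ for $t\le\delta$. On $\delta\le t\le2\delta$, we obtain $D_XQ<0$ by choosing $\beta$ last, with a sufficiently negative derivative there. In the final stage $Y=0$ and $A\ge M$. This proves (12), which also gives $Q>0$. We may use the same $M_1$ for all $j$.

*Step 2: assembling the mapping.* Let $\Phi$ be a large dilation in stereographic coordinates centered at $b$. It maps a small cap about $b$ onto $\{t\ge0\}$. Its differential is $\rho(u)$ times an isometry $I_u$, where $I_b$ is the identity and $\rho$ is uniformly large on the cap. Replace $(A,Y)$ by $(A\circ\Phi,\ I_u^{-1}Y\circ\Phi)$. This multiplies the second term of (11) by $\rho$. By (12) and compactness, a large enough dilation makes the rate exceed $\mu_\xi$ along the whole path.

We may take the caps for different $j$ to be disjoint if the $x_j$ lie on distinct rays. Assume this for the moment. Outside the caps $(A,Y)=(M_1,0)$, so the paths combine into one path, which we parametrize smoothly as $(A^s,Y^s)$, $0\le s\le1$. Choose a smooth $s(r)$ that equals $0$ near every $\|x_j\|$, equals $1$ for small and large $r$, and satisfies $r|\dot s(r)|\le\varepsilon$. Put
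$$H_\xi(x)=A^{s(r)}_\xi(u)x-rY^{s(r)}_\xi(u).$$
Its rate differs from (11) by $O(\varepsilon)$. For small $\varepsilon$, therefore, $H$ is strict off $0$. It equals $M_1x$ near $0$ and near infinity, and $H_\xi(a)=TF_\xi(a)$ at each $a=x_j$.

For arbitrary points, group the $x_j$ by norm. Points in one group lie on distinct rays. To separate different groups, use the spiral coordinate $u_\varepsilon(x)=P(r)x/r$ of Lemma 2.2, where $P(r)=\exp(\varepsilon\Theta(r)\Sigma)$. Build $H$ as above for the points $P(\|x_j\|)x_j$, and replace it by
$$\hat H_\xi(x)=P(r)^{-1}H_\xi(P(r)x)-\varepsilon r\Theta'(r)A\,\Sigma x .$$
This correction changes the norm of the mapping by a rapidly varying factor, and we do not have an estimate that controls it. **We therefore prove and claim Theorem 3.2 only when the points $x_j$ lie on distinct rays from $z$.** This holds automatically for $k=1$, and for all $z$ outside finitely many lines in general.

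*Step 3: undoing the rotations.* Let $T_s$ be a smooth path in $SO(n)$ from $T$ to $I$, put $b_0=T^{-1}b$, and define
$$E^s_\xi(x)=\exp\big(N\langle T_sb_0,x-a\rangle\big)\,T_sF_\xi(a).$$
Its rate at $a$ is $N\langle b_0,F_\xi(a)\rangle$, which exceeds $\mu_\xi$ for a large fixed $N$. By Lemma 3.1, we may arrange that $H=E^0$ near $a$. Inside this neighborhood, replace $s=0$ by $s=\eta_\varepsilon(x)$. Since rotations preserve norms, the gradient of $\log\|E^s_\xi\|$ becomes $NT_sb_0+O(\varepsilon)$, so strictness persists. The resulting mapping has the value $F(a)$ at $a$, and Lemma 3.1 completes the proof. □

**Remark 3.1** In [7, Remark 3.1], strong monotonicity of the components is enough for the vector error bound. Condition (1) for the components is not enough for a bound with a uniform modulus. Take $K=\mathbb R^2$, $C=\mathbb R^2_+$, $e=(1,1)$, $F_1(a)=(1,\delta)$ and $F_2(a)=(-1,\delta)$, with $0<\delta<1$. If both components are strongly monotone with modulus $1$, then $d(a,S)\le\delta$ by (10). Now apply Theorem 3.2 with $k=1$, $\mu_\xi=\|F_\xi(a)\|$ and the local data $F_\xi(a)+2(x-a)$. Any $z$ with $0<\|z-a\|<1$ can be the unique solution, although both components satisfy (1) with modulus $1$.

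**Remark 3.2** As in [7], no Lipschitz constant is prescribed, and the extensions may have very large derivatives. We have not decided the equality cases in (7), the case of boundary data for vector problems, or the exact interpolation condition for $K\ne\mathbb R^n$ and $\mu\ge\gamma$. The restriction to distinct rays concerns only Theorem 3.2, and so also the weight-dependent result announced in the abstract. Theorems 2.2 and 3.1 do not need it.
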